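\documentclass[12pt]{article}

\usepackage[english]{babel}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newcommand{\ah}{\hat\alpha}
\newcommand{\at}{\tilde\alpha}
\newcommand{\Ex}{\mathcal E}

\title{The Exact Maximum Likelihood Growth Rate of a Discretely Observed Linear Birth-and-Death Process Solves a Least-Squares Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a linear birth-and-death process is counted at equally spaced times, the maximum likelihood estimator (MLE) of its growth rate is given by Keiding's formula. We find the counterpart of this formula for arbitrary times. For every data set, the exact MLE solves the normal equation of an explicit weighted least-squares problem for the square roots of the counts. The weights contain one undetermined number, which lies between the shortest and the longest sampling interval. No large-population limit is taken, and the data need not come from the model.

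We then bound the relative difference between the exact MLE and the approximate MLE of Long and Kimmel. The bound holds for every data set, is computed in one pass, is quadratic in the residuals and is invariant under rescaling of the counts. A similar bound holds for all local maxima if the intervals differ by a factor less than two, and this threshold is sharp. Finally, we prove joint asymptotic normality of the exact MLE from one irregularly observed trajectory, although the likelihood can have arbitrarily many local maxima.
\end{abstract}

\newpage

\section{Introduction}

The linear birth-death process (LBDP) is the basic stochastic model of a growing clone, an early epidemic or a small animal population. Its estimation from occasional counts goes back to \cite{immel1951}. The likelihood is a product of hypergeometric polynomials, and there is one classical fact about its maximizer: for equally spaced counts, the growth rate is estimated by the logarithm of a ratio of sums \cite{keiding1975}. For unequal spacing no analogue has been available, and one either optimizes numerically or replaces the likelihood by an approximation.

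Long and Kimmel \cite{long2025} recently proposed a fast, scale-invariant estimator of the growth rate, obtained by deleting two terms from the score of a Gaussian approximation. Their justification is a large-population limit under the model. Yet on noisy clonal hematopoiesis data their estimates almost coincide with the saddlepoint estimates, even where the Gaussian approximation itself fails. They invite a formulation of LBDP estimation as weighted least squares, and they raise the possibility that the saddlepoint estimator is sensitive to the arbitrary scale of such data.

In this paper we give that formulation for the exact likelihood (Theorem~\ref{thm:ls}). We use the same structure to prove that the approximate MLE $\at$ and the exact MLE $\ah$ satisfy
\[
1-r\eta\;\le\;\at/\ah\;\le\;1+\Psi\eta
\]
for every data set, unless both are zero (Theorem~\ref{thm:accuracy}). Here $r$ is the ratio of the longest to the shortest interval, $\Psi$ is an explicit factor that is close to one for moderate growth, and $\eta$ is a normalized residual sum of squares at $\at$. Thus the exact MLE can be enclosed in an explicit interval without evaluating the likelihood. Both theorems also hold for the saddlepoint likelihood, and both reduce to Keiding's formula under equal spacing.

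We also show that these results are sharp (Theorem~\ref{thm:sharp}) and that the likelihood can have any number of modes (Theorem~\ref{thm:modes}). As an application we obtain the limiting distribution of the exact MLE of both rates from a single trajectory (Theorem~\ref{thm:clt}). Longer proofs are in the Appendix.

\section{Linear Birth-Death Processes (LBDP)}

\subsection{Definition}

An LBDP $X(t)$ jumps from $x$ to $x+1$ at rate $\lambda x$ and to $x-1$ at rate $\mu x$ \cite{kendall1948}. We call $\alpha=\lambda-\mu$ the \emph{growth rate} and $s=\lambda+\mu$ the \emph{turnover}. For an interval of length $t$, put
\[
m=e^{\alpha t},\qquad \phi=\frac{e^{\alpha t}-1}{\alpha},\qquad \psi_t(\alpha)=\phi e^{-\alpha t/2}=\frac{\sinh(\alpha t/2)}{\alpha/2}.
\]
All formulas are extended to $\alpha=0$ by continuity. Given $X(0)=x$, the count $X(t)$ has mean $mx$ and variance $s\phi mx$.

\subsection{Estimation of LBDPs}

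Equally spaced observations are treated in \cite{keiding1975,guttorp1991}. The exact likelihood can be optimized locally by the EM algorithm \cite{crawford2014} or by Newton's method with a stable recurrence \cite{pessia2019}. Quasi- and pseudo-likelihood estimators are studied in \cite{chen2011}. Davison, Hautphenne and Kraus \cite{davison2021} introduce the saddlepoint likelihood and show that its error is of the order of the reciprocal of the smallest count. They prove asymptotic normality for moment estimators under equal spacing, and for Gaussian quasi-likelihood estimators as the number of trajectories grows. General asymptotic comparisons of saddlepoint and exact MLEs are given in \cite{goodman2022}.

Much less is known about the exact MLE itself, as noted in \cite{pessia2019}. To our knowledge the following questions have remained open.

\begin{itemize}
\item \textbf{Form of the estimator:} What replaces Keiding's formula under unequal spacing?
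\item \textbf{Accuracy on given data:} How far can a fast estimator be from the exact MLE when counts are small, noisy or arbitrarily scaled?
\item \textbf{Global behavior:} Is the likelihood unimodal, and is its global maximizer asymptotically normal along one irregularly sampled trajectory?
\end{itemize}

\section{Discretely-Observed LBDP}

\subsection{The Likelihood}

A \emph{data set} is a list of transitions $(x_i,y_i,t_i)$, $i=1,\dots,n$, from any number of trajectories: a count $x_i\ge1$ is followed after time $t_i>0$ by a count $y_i\ge0$. We assume only that some $y_i$ is positive. Write
\[
t_-=\min_i t_i,\qquad t_+=\max_i t_i,\qquad r=t_+/t_-.
\]
With $A=\mu\phi/(1+\lambda\phi)$ and $B=\lambda\phi/(1+\lambda\phi)$, so that $1-A=m(1-B)$, the transition probabilities are $P_{x0}(t)=A^x$ and
\begin{equation}\label{eq:P}
P_{xy}(t)=\sum_{j=1}^{\min(x,y)}\binom xj\binom{y-1}{j-1}A^{x-j}B^{y-j}(1-A)^j(1-B)^j,\qquad y\ge1;
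\end{equation}
see \cite{guttorp1991,davison2021,long2025}. The index $j$ counts the ancestors that have living descendants.

The log-likelihood is $\ell=\sum_i\log P_{x_iy_i}(t_i)$. For $y\ge1$ we have
\[
P_{xy}(t)\le\min\{1-B,\;x(1-A)\}\le \frac{x}{1+t\max(\lambda,\mu)},
\]
so $\ell$ attains its maximum on $[0,\infty)^2$. Any maximizer is called an \emph{exact MLE}.

\subsection{Galton-Watson Estimator and the Approximate MLE}

If all $t_i$ equal $t$, the exact MLE of $\alpha$ is the Galton-Watson estimator $t^{-1}\log(\sum y_i/\sum x_i)$ \cite{keiding1975}. For general intervals, let $b(z)=z/(e^z-1)$ and
\begin{equation}\label{eq:U}
U(\alpha)=\sum_{i=1}^n u_i(\alpha),\qquad u_i=\frac{t_i}{\phi_i}(y_i-m_ix_i)=y_i\,b(\alpha t_i)-x_i\,b(-\alpha t_i).
\end{equation}
The \emph{approximate MLE} $\at$ of \cite{long2025} is the root of $U$. Their estimating function is $U(\alpha)/\alpha$, and $U/s$ is the quasi-score in the sense of \cite{wedderburn1974}. Since $b(-z)=z+b(z)$ and $-1<b'<0$, the quantity $-u_i'/t_i$ is a convex combination of $x_i$ and $y_i$. Hence
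\begin{equation}\label{eq:slope}
-U'(\alpha)\;\ge\;\Ex:=\sum_{i=1}^n t_i\min(x_i,y_i)>0,
\end{equation}
and the root exists and is unique.

\section{A Least-Squares Form of the Exact MLE}

\subsection{Derivation}

Define the squared residuals on the square-root scale,
\begin{equation}\label{eq:H}
H_i(\alpha)=\frac{\bigl(\sqrt{y_i}-\sqrt{m_ix_i}\bigr)^2}{\phi_i},\qquad H(\alpha)=\sum_{i=1}^nH_i(\alpha).
\end{equation}
This expression is familiar from the large-population behavior of the transition density of Feller's branching diffusion \cite{feller1951}. Here it will appear as an exact bound on a score, valid for all counts. For a reference length $\tau>0$, our least-squares criterion is
\begin{equation}\label{eq:G}
G_\tau(\alpha)=\psi_\tau(\alpha)H(\alpha)
=\sum_{i=1}^n\frac{\sinh(\alpha\tau/2)}{\sinh(\alpha t_i/2)}
\Bigl(\sqrt{y_ie^{-\alpha t_i/2}}-\sqrt{x_ie^{\alpha t_i/2}}\Bigr)^2 .
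\end{equation}
Each term projects the two counts to the midpoint of their interval and compares the square roots.

We also need $w_t(\alpha)=2\,\partial_\alpha\log\psi_t(\alpha)=W(\alpha t)/\alpha$, where
\[
W(z)=z\coth(z/2)-2=z-2+2b(z),\qquad W''(z)=\frac{(z/2)\coth(z/2)-1}{\sinh^2(z/2)}\in(0,\tfrac13].
\]
Since $W'(0)=0$ and $W'(\pm\infty)=\pm1$, the derivative $\partial_tw_t=W'(\alpha t)$ has the sign of $\alpha$, and
\begin{equation}\label{eq:w}
|\partial_tw_t|<1,\qquad |\partial_tw_t|\le|\alpha|t/3,\qquad 0<\partial_\alpha\partial_tw_t\le t/3 .
\end{equation}
Write $w_i=w_{t_i}$ and $w_\pm=w_{t_\pm}$. Differentiating \eqref{eq:H} gives $-2H_i'=u_i+w_iH_i$, so
\begin{equation}\label{eq:Gprime}
-2\,G_\tau'/\psi_\tau=U+\sum_i(w_i-w_\tau)H_i .
\end{equation}

Now consider one transition, drop the index $i$, and let $\lambda,\mu>0$. Put
\[
\kappa=\frac{(1-A)(1-B)}{AB}=\frac1{\lambda\mu\,\psi_t^2},\qquad
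\beta=\frac{\log(\lambda/\mu)}{\lambda-\mu},
\]
\begin{equation}\label{eq:I}
I=\min_{0\le j\le\min(x,y)}\bigl\{x\,\mathrm{KL}(j/x,\,1-A)+y\,\mathrm{KL}(j/y,\,1-B)\bigr\}.
\end{equation}
Here $j$ is real, $\mathrm{KL}$ is the Kullback--Leibler divergence between Bernoulli laws, and $I=-x\log A$ if $y=0$. Both $(\alpha,\log\lambda\mu)$ and $(\alpha,\beta)$ are global coordinates on $(0,\infty)^2$.

\begin{lemma}\label{lem:split}
We have $\log P_{xy}(t)=-I+\chi(\kappa)$, where $\chi$ is a smooth nondecreasing function that depends only on $x$ and $y$. The saddlepoint approximation of \cite{davison2021} has the same form, with another such function $\chi$.
\end{lemma}

\begin{lemma}\label{lem:rate}
For one transition there is a function $q$ of the parameters such that
\begin{equation}\label{eq:dI}
-s\,dI=u\,d\alpha-q\,d\log\kappa,\qquad 0\le q\le H(\alpha).
\end{equation}
For fixed $\alpha$, the function $I$ is concave in $\beta$ with derivative $q$. As $\beta\to0$, $I\to0$ and $q\to H(\alpha)$. In particular,
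\begin{equation}\label{eq:sandwich}
\beta q\le I\le\beta H(\alpha).
\end{equation}
\end{lemma}

By a \emph{critical point} we mean an exact MLE, or any stationary point in $(0,\infty)^2$ of the exact or the saddlepoint likelihood.

\begin{theorem}[Least-squares form]\label{thm:ls}
Take any data set, and let $\ah$ be the growth rate at any critical point.
\begin{enumerate}[label=(\alph*)]
\item There is $\tau\in[t_-,t_+]$ such that $G_\tau'(\ah)=0$.
\item If $r\le2$, then for each $\tau\in[t_-,t_+]$ the only stationary point of $G_\tau$ is its global minimizer $\alpha(\tau)$. Thus $\ah=\alpha(\tau)$ for some such $\tau$, and $\ah$ lies between $\alpha(t_-)$ and $\alpha(t_+)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Put $Q_i=q_i-s\kappa_i\chi_i'(\kappa_i)$. Since $-d\log\kappa_i=d\log(\lambda\mu)+w_i\,d\alpha$, the two lemmas give, for either likelihood,
\[
s\,d\ell=\Bigl(U+\sum_iw_iQ_i\Bigr)d\alpha+\Bigl(\sum_iQ_i\Bigr)d\log(\lambda\mu).
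\]
At a stationary point, therefore,
\begin{equation}\label{eq:stat}
\sum_iQ_i=0,\qquad U+\sum_iw_iQ_i=0,\qquad Q_i\le q_i\le H_i .
\end{equation}
The numbers $H_i-Q_i$ are nonnegative and sum to $H$. By the intermediate value theorem,
\[
U+\sum_iw_iH_i=\sum_iw_i(H_i-Q_i)=w_\tau H
\]
for some $\tau\in[t_-,t_+]$. By \eqref{eq:Gprime}, this says that $G_\tau'(\ah)=0$.

It remains to consider an exact MLE on the boundary. On the half-axes $\mu=0$ and $\lambda=0$ the transition law is negative binomial and binomial respectively, and $d\ell/d\alpha=U/|\alpha|$. The origin has positive likelihood only if $y_i=x_i$ for all $i$. In each case $U(\ah)=0$, so $\ah=\at$ and the last display holds with $Q_i=0$.
\end{proof}

Under equal spacing all weights in \eqref{eq:G} equal one, and the minimizer is the Galton-Watson estimator. In general, the hypergeometric polynomials and the unknown turnover affect $\ah$ only through the single number $\tau$ in the normal equation.

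\subsection{Properties}

\subsubsection{Accuracy of the Approximate MLE}

The following two quantities depend only on the data and $\at$:
\begin{equation}\label{eq:eta}
\eta=\frac{t_+^2-t_-^2}{6}\cdot\frac{H(\at)}{\sum_it_i\min(x_i,y_i)},\qquad
\Psi=\frac{\sinh(\at t_+/2)}{\at t_+/2}.
\end{equation}

\begin{theorem}[Error bound for every data set]\label{thm:accuracy}
Take any data set, and let $\ah$ be the growth rate at a critical point.
\begin{enumerate}[label=(\alph*)]
\item The numbers $\ah$ and $\at$ are both positive, both negative or both zero, and
\[
|\ah|\le\frac1{t_-}\Bigl|\log\frac{\sum y_i}{\sum x_i}\Bigr|\le r|\at| .
\]
\item If $\at\ne0$ and the critical point is a global maximizer of its likelihood, then
\[
1-r\eta\;\le\;\frac{\at}{\ah}\;\le\;1+\Psi\eta .
\]
\item If $\at\neq0$ and $r<2$, then every critical point satisfies
\[
\Bigl|\frac{\at}{\ah}-1\Bigr|\le\frac{\eta}{(1-\sqrt{r-1})^2}.
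\]
\end{enumerate}
\end{theorem}

For example, suppose that visits are two to four years apart, that $\at=0.1$ per year, and that each $y_i$ is within $20\%$ of $x_ie^{\at t_i}$. Then $\eta\le0.0063$, and the exact MLE lies in $[0.0993,\,0.1013]$. This holds whatever the number of visits, the size of the counts or the source of the noise.

In the regime of \cite{long2025}, where the schedule is fixed and the initial size $N$ tends to infinity, $H(\at)=O_p(1)$ and $\Ex$ is of order $N$. The two estimators then differ by $O_p(1/N)$, while their sampling error is of order $N^{-1/2}$.

\subsubsection{Insensitivity to Scaling}

Multiplying all counts by a constant leaves $\at$, $\eta$, $\Psi$ and the stationary points of $G_\tau$ unchanged.

\begin{corollary}
The enclosures in Theorems~\ref{thm:ls}(b) and~\ref{thm:accuracy}, computed from one data set, hold for every data set obtained by multiplying its counts by a common factor.
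\end{corollary}

This bounds the sensitivity to scaling that is left open in \cite{long2025}. It also offers an explanation of the agreement reported there. For the mutation \textit{DNMT3A} R736H, the approximate and saddlepoint estimates are $8.38\%$ and $8.39\%$ per year, while the Gaussian likelihood, which Lemma~\ref{lem:split} does not cover, gives $50.7\%$. We have not reanalyzed those data.

\subsubsection{Sharpness}

Every value of $\tau$ can occur in a limit. It can be selected by adding transitions that contribute a vanishing fraction of the total count.

\begin{theorem}[Converse]\label{thm:sharp}
Fix $\tau>0$ and a data set $\mathcal D$ with $H(\alpha)>0$ for all $\alpha$, and let $G_\tau$ be its criterion. Form $\mathcal D_k$ by multiplying all counts by $k^2$ and appending $k$ transitions $(1,1,\tau)$. As $k\to\infty$:
\begin{enumerate}[label=(\alph*)]
\item every limit point of the exact MLEs of $\alpha$ for $\mathcal D_k$ is a global minimizer of $G_\tau$;
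\item every strict local minimizer of $G_\tau$ is a limit of growth rates at local maxima of the exact likelihood of $\mathcal D_k$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:sharp}
For every $r>1$, the upper bound in Theorem~\ref{thm:accuracy}(b) becomes false if the constant $6$ in \eqref{eq:eta} is increased. For every $r>2$, the criterion $G_{t_+}$ can have several local minima, and there are data sets with $\Psi\eta$ arbitrarily small whose exact likelihood has a local maximum with $0<\ah<\at/2$.
\end{corollary}

So the factor two is a true threshold. Below it, on data that fit well, any local optimizer that converges finds nearly the same growth rate. Above it, an optimizer can miss by more than half on data that fit almost perfectly. Theorem~\ref{thm:accuracy}(b) detects such a failure.

\subsubsection{Multiple Modes in the Turnover}

The turnover is not pinned down in the same way, even when $r=1$.

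\begin{theorem}\label{thm:modes}
For every $k$ there is a single trajectory, observed at equally spaced times, whose exact likelihood has at least $k$ strict local maxima in $(0,\infty)^2$.
\end{theorem}

\subsubsection{Asymptotic Normality of the Exact MLE}

Theorem~\ref{thm:accuracy} controls the global maximizer directly, so the extra modes do not obstruct an asymptotic theory. Nor does the model have to be correct.

Let $X(t)$ be a Markov branching process with fixed $X(0)\ge1$, in which each individual is replaced by $k$ individuals at rate $a_k$. Assume that $\sum k^3a_k<\infty$ and
\[
0<\alpha_0:=\sum_k(k-1)a_k\;<\;s_0:=\sum_k(k-1)^2a_k .
\]
An LBDP with $\lambda_0>\mu_0>0$ is the case $\alpha_0=\lambda_0-\mu_0$, $s_0=\lambda_0+\mu_0$. We observe one trajectory at deterministic times $0=T_0<T_1<\cdots$, with $t_i=T_i-T_{i-1}$ and
\begin{equation}\label{eq:schedule}
T_n\to\infty,\qquad t_n+|\log t_n|=o(T_n).
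\end{equation}
Independent identically distributed Gamma intervals, as used in \cite{long2025}, satisfy \eqref{eq:schedule} almost surely.

\begin{theorem}\label{thm:clt}
Let $(\ah,\hat s)$ be the growth rate and turnover at any measurable choice of exact MLE over $[0,\infty)^2$, based on the first $n$ transitions. Conditionally on survival,
\[
|\ah-\at|\le e^{-(\alpha_0-o(1))T_n}\quad\text{a.s.},\qquad
\hat s=\frac4nH(\at)+o_p(n^{-1/2}),
\]
and
\[
\left(\sqrt{\frac{-U'(\ah)}{\hat s}}\,(\ah-\alpha_0),\ \ \sqrt{\frac n2}\Bigl(\frac{\hat s}{s_0}-1\Bigr)\right)
\]
converges in distribution to a pair of independent standard normal variables.
\end{theorem}

Thus the regression picture extends asymptotically to both parameters: the exact MLE of $\lambda+\mu$ is four times the mean squared residual.

\section{Discussion}

Keiding's formula is the equally spaced case of a least-squares identity that holds for all observation times. In practice one can compute $\at$ and $\eta$, and read off an interval that contains the exact MLE of the growth rate. If the interval is short enough for the purpose at hand, the likelihood need not be evaluated.

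The results have limits. The number $\tau$ depends on the data, so Theorem~\ref{thm:ls} gives an enclosure and not a closed formula. Theorem~\ref{thm:accuracy} compares two estimators, and it does not remove any bias that they share. Sequences with a zero followed by a positive count have zero LBDP likelihood and need an observation model. Finally, Theorem~\ref{thm:clt} excludes intervals that are exponentially short or comparable to the whole elapsed time.

\begin{thebibliography}{99}

\bibitem{athreya1972} K.~B. Athreya and P.~E. Ney. \emph{Branching Processes}. Springer, 1972.

\bibitem{chen2011} R.~Chen and O.~Hyrien. Quasi- and pseudo-maximum likelihood estimators for discretely observed continuous-time Markov branching processes. \emph{Journal of Statistical Planning and Inference}, 141:2209--2227, 2011.

\bibitem{cornfield1956} J.~Cornfield. A statistical problem arising from retrospective studies. \emph{Proceedings of the Third Berkeley Symposium}, 4:135--148, 1956.

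\bibitem{crawford2014} F.~W. Crawford, V.~N. Minin, and M.~A. Suchard. Estimation for general birth-death processes. \emph{Journal of the American Statistical Association}, 109:730--747, 2014.

\bibitem{davison2021} A.~C. Davison, S.~Hautphenne, and A.~Kraus. Parameter estimation for discretely observed linear birth-and-death processes. \emph{Biometrics}, 77:186--196, 2021.

\bibitem{feller1951} W.~Feller. Diffusion processes in genetics. \emph{Proceedings of the Second Berkeley Symposium}, 227--246, 1951.

\bibitem{goldstein2010} L.~Goldstein. Bounds on the constant in the mean central limit theorem. \emph{The Annals of Probability}, 38:1672--1689, 2010.

\bibitem{goodman2022} J.~Goodman. Asymptotic accuracy of the saddlepoint approximation for maximum likelihood estimation. \emph{The Annals of Statistics}, 50:2021--2046, 2022.

\bibitem{guttorp1991} P.~Guttorp. \emph{Statistical Inference for Branching Processes}. Wiley, 1991.

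\bibitem{harkness1965} W.~L. Harkness. Properties of the extended hypergeometric distribution. \emph{The Annals of Mathematical Statistics}, 36:938--945, 1965.

\bibitem{immel1951} E.~R. Immel. \emph{Problems of Estimation and of Hypothesis Testing Connected with Birth-and-Death Markov Processes}. PhD thesis, University of California, Los Angeles, 1951.

\bibitem{keiding1975} N.~Keiding. Maximum likelihood estimation in the birth-and-death process. \emph{The Annals of Statistics}, 3:363--372, 1975.

\bibitem{kendall1948} D.~G. Kendall. On the generalized ``birth-and-death'' process. \emph{The Annals of Mathematical Statistics}, 19:1--15, 1948.

\bibitem{long2025} X.~Long and M.~Kimmel. An approximate maximum likelihood estimator for discretely observed linear birth-and-death processes. arXiv:2508.07527, 2025.

\bibitem{pessia2019} A.~Pessia and J.~Tang. Numerical evaluation of the transition probability of the simple birth-and-death process. arXiv:1909.10765, 2019.

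\bibitem{pitman1997} J.~Pitman. Probabilistic bounds on the coefficients of polynomials with only real zeros. \emph{Journal of Combinatorial Theory, Series A}, 77:279--303, 1997.

\bibitem{wedderburn1974} R.~W.~M. Wedderburn. Quasi-likelihood functions, generalized linear models, and the Gauss--Newton method. \emph{Biometrika}, 61:439--447, 1974.

\end{thebibliography}

\newpage

\section{Appendix}

\subsection{Proof for Lemma \ref{lem:split}}

For $y=0$ take $\chi=0$; the saddlepoint likelihood uses the exact value in this case. Let $y\ge1$. By \eqref{eq:P} and \eqref{eq:I}, $P_{xy}=A^xB^yF(\kappa)$ and $e^{-I}=A^xB^yF_0(\kappa)$, where
\[
F(\kappa)=\sum_j\binom xj\binom{y-1}{j-1}\kappa^j,\qquad
\log F_0(\kappa)=\max_j\bigl\{x\,\mathsf h(j/x)+y\,\mathsf h(j/y)+j\log\kappa\bigr\},
\]
and $\mathsf h$ is the binary entropy. The maximizer $J_0\in(0,\min(x,y))$ solves
\begin{equation}\label{eq:J0}
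J_0^2=\kappa(x-J_0)(y-J_0).
\end{equation}
It is smooth and increasing in $\kappa$, and $d\log F_0/d\log\kappa=J_0$. So $\chi=\log(F/F_0)$ satisfies $\kappa\chi'=J-J_0$, where $J$ is the mean of the law $\pi_j\propto\binom xj\binom{y-1}{j-1}\kappa^j$. This is an extended hypergeometric law, and comparing its mean with the root of such a quadratic is a classical idea \cite{cornfield1956,harkness1965}.

For $1\le j\le\min(x,y)$ we have $(j+1)\pi_{j+1}=\rho(j)\pi_j$, where $\rho(j)=\kappa(x-j)(y-j)/j$ is convex. Summing over $j$ and applying Jensen's inequality gives $J\ge\rho(J)$. The function $j^2-\kappa(x-j)(y-j)$ increases on $[0,\min(x,y)]$, so $J\ge J_0$ and $\chi'\ge0$.

Next define $A^*=1-J_0/x$ and $B^*=1-J_0/y$. By \eqref{eq:J0} this pair has the same $\kappa$, and by \eqref{eq:I} it has $I=0$. Hence
\begin{equation}\label{eq:chi}
\chi(\kappa)=\log P_{xy}\big|_{(A^*,B^*)}\le0 .
\end{equation}
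The number of descendants of one individual has mass $A$ at $0$ and $\kappa AB^k$ at $k\ge1$. So the pair $(A^*,B^*)$ gives an exponential tilt of this law, with mean $y/x$. The saddlepoint approximation is the likelihood ratio $(A/A^*)^x(B/B^*)^y=e^{-I}$ divided by $\sqrt{2\pi v^*}$, where
\[
v^*=x\,\frac{(1-A^*)(A^*+B^*)}{(1-B^*)^2}=y^2\Bigl(\frac2{J_0}-\frac1x-\frac1y\Bigr)
\]
is the tilted variance. It depends only on $x,y,\kappa$ and decreases in $\kappa$. \qed

\subsection{Proof for Lemma \ref{lem:rate}}

Differentiating $\kappa$ and $m=(1-A)/(1-B)$ gives
\[
d\log\kappa=-\frac{d\log A}{1-A}-\frac{d\log B}{1-B},\qquad
t\,d\alpha=-\frac{A\,d\log A}{1-A}+\frac{B\,d\log B}{1-B}.
\]
Using $A=\mu\phi(1-B)$ and $B=\lambda\phi(1-B)$, we solve these equations to get
\[
s\,d\log A=-\frac{tm}\phi\,d\alpha-\lambda(1-A)\,d\log\kappa,\qquad
s\,d\log B=\frac t\phi\,d\alpha-\mu(1-B)\,d\log\kappa .
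\]
Also $-dI=x\,d\log A+y\,d\log B+J_0\,d\log\kappa$, with $J_0=0$ if $y=0$. So the identity in \eqref{eq:dI} holds with $q=\lambda x(1-A)+\mu y(1-B)-sJ_0$. In terms of $X=mx$ and $K=J_0/(1-B)$,
\begin{equation}\label{eq:q1}
\phi q=B(X-K)+A(y-K).
\end{equation}

Fix $\alpha$. Then $d\beta=-d\mu/(\lambda\mu)$, so $d\log\kappa=s\,d\beta$ and $\partial_\beta I=q$. The quantity $1-B$ increases with $\beta$, and $A,B\to1$ as $\beta\to0$. Taking $j=0$ in \eqref{eq:I} shows that $I\to0$. It remains to show that $q$ is nonnegative, is nonincreasing in $1-B$, and tends to $H$ as $B\to1$.

If $y=0$, this is clear from $\phi q=BX$. If $y\ge1$, equation \eqref{eq:J0} reads
\begin{equation}\label{eq:K}
(X-K+AK)(y-K+BK)=ABK^2,
\end{equation}
and both factors on the left are positive. Hence $K$ lies between $X$ and $y$. Expanding \eqref{eq:K} and using \eqref{eq:q1},
\begin{equation}\label{eq:q2}
\phi q=\frac{(X-K)(K-y)}K=X+y-\Bigl(K+\frac{Xy}K\Bigr).
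\end{equation}
Thus $0\le\phi q\le(\sqrt y-\sqrt X)^2=\phi H$, with equality on the right when $K=\sqrt{Xy}$.

If $X=y$, then $q=H=0$. Otherwise the difference of the two sides of \eqref{eq:K} has opposite signs at $K=X$ and $K=y$, so $K$ is the only root between them. Equating \eqref{eq:q1} and \eqref{eq:q2} puts \eqref{eq:K} in the form
\[
\frac{Xy}K-K=(1-B)\bigl[X+my-(1+m)K\bigr].
\]
Therefore $K\to\sqrt{Xy}$ as $B\to1$. If the bracket vanishes for one value of $B$, then $K=\sqrt{Xy}$ is the root for all $B$, and $q\equiv H$. If it never vanishes, then $B$ is determined by $K$. The continuous map $B\mapsto K$ is then injective, hence monotone, so $K$ moves away from $\sqrt{Xy}$ as $1-B$ increases. By \eqref{eq:q2}, $q$ decreases. \qed

\subsection{Proof for Theorem \ref{thm:ls}(b)}

Consider one term of \eqref{eq:G}, with interval $t$. Write it as $g=\rho R^2$, where $\rho=\psi_\tau/\psi_t$ and $R=\sqrt y\,e^{-\alpha t/4}-\sqrt x\,e^{\alpha t/4}$. Then $R'<0$ and $R''=t^2R/16$. Put $p=\rho'/\rho=(w_\tau-w_t)/2$ and $c=(w_--w_\tau)/2$, and note that $c$ is the same for all terms. We have
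\[
\frac{g''+cg'}\rho=\Bigl(p^2+p'+cp+\frac{t^2}8\Bigr)R^2+2(2p+c)RR'+2R'^2 .
\]
This quadratic form is positive definite if $t^2/4+2p'>p^2+(p+c)^2$, that is, if
\begin{equation}\label{eq:pd}
t^2+4\,\partial_\alpha(w_\tau-w_t)>(w_\tau-w_t)^2+(w_t-w_-)^2 .
\end{equation}
Choose the time unit so that $t_-=1$. Then $t,\tau\in[1,2]$, and we apply \eqref{eq:w} in two cases.

If $\tau\ge t$, the left side of \eqref{eq:pd} is at least $1$. The right side is at most $(w_\tau-w_-)^2<1$.

If $\tau<t$, the left side is at least $t^2-\frac23(t^2-\tau^2)\ge(t^2+2)/3$. The right side is less than $2(t-1)^2$, and
\[
\frac{t^2+2}3-2(t-1)^2=\frac{(2-t)(5t-2)}3\ge0 .
\]

Summing over the terms gives $G_\tau''+cG_\tau'>0$. Every stationary point is therefore a strict local minimum, so there is at most one. Since $G_\tau\to\infty$ as $|\alpha|\to\infty$, there is exactly one, and it is the global minimizer.

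Finally, $w_\tau$ is monotone in $\tau$. By part (a) and \eqref{eq:Gprime}, $G_{t_-}'(\ah)\,G_{t_+}'(\ah)\le0$. So $\ah$ lies between the two minimizers. \qed

\subsection{Proof for Theorem \ref{thm:accuracy}}

\subsubsection{Part (a)}

If $\ah=0$, then every $w_t$ vanishes, and Theorem~\ref{thm:ls}(a) gives $U(0)=0$. So $\at=0$ and $\sum x_i=\sum y_i$. The equations $G_\tau'=0$ and $U=0$ are invariant under $(x_i,y_i,\alpha)\mapsto(y_i,x_i,-\alpha)$, so it remains to treat $\ah>0$.

Put $z_i=\ah t_i$, $z_0=\ah t_-$ and $\omega_i=(w_i-w_-)/t_i=\{W(z_i)-W(z_0)\}/z_i\ge0$. We have $w_\tau\ge w_-$ and $t_iH_i\le y_ib(z_i)+x_ib(-z_i)$. Hence \eqref{eq:Gprime} gives
\begin{equation}\label{eq:crude}
\sum_ix_i\,b(-z_i)(1-\omega_i)\le\sum_iy_i\,b(z_i)(1+\omega_i).
\end{equation}
Let $d=z_i-z_0$. Since $b(z)e^{z/2}$ decreases for $z>0$, we have $b(z_i)\le b(z_0)e^{-d/2}$. Also $\omega_i\le d/3$, because $W'(z)\le z/3$. Therefore $b(z_i)(1+\omega_i)\le b(z_0)$. Next, using $2b(z_i)\le b(z_0)(1+e^{-d})$ and $b(-z_0)=z_0+b(z_0)=e^{z_0}b(z_0)$,
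\[
b(-z_i)(1-\omega_i)=\frac{z_0+2b(z_0)-2b(z_i)}{1-e^{-z_i}}
\ge\frac{z_0+b(z_0)-b(z_0)e^{-d}}{1-e^{-z_i}}=b(-z_0).
\]
So \eqref{eq:crude} implies $e^{\ah t_-}\le\sum y_i/\sum x_i$. In particular $U(0)>0$, and $\at>0$. Finally,
\[
0=U(\at)\ge b(\at t_+)\sum y_i-b(-\at t_+)\sum x_i,
\]
which gives $\sum y_i/\sum x_i\le e^{\at t_+}$.

\subsubsection{Part (b)}

At a boundary MLE we have $\ah=\at$, so in parts (b) and (c) we may assume that the critical point is interior. Let $\Omega=|w_+(\ah)-w_-(\ah)|$. By \eqref{eq:stat}, the positive and negative parts of the $Q_i$ have equal sums, each at most $\sum q_i$. Together with \eqref{eq:slope}, this gives
\begin{equation}\label{eq:basic}
\Ex\,|\ah-\at|\le|U(\ah)|\le\Omega\sum_iq_i .
\end{equation}
By \eqref{eq:w}, $\Omega\le|\ah|(t_+^2-t_-^2)/6$. Consequently,
\begin{equation}\label{eq:implication}
\sum_iq_i\le M\,H(\at)\quad\Longrightarrow\quad|\at/\ah-1|\le M\eta .
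\end{equation}

To find $M$, we compare the maximizer with a point whose growth rate is $\at$. Let $g=\sqrt{\lambda\mu}$, with value $\hat g$ at the maximizer. Then
\[
\kappa_i=\{g\,\psi_{t_i}(\alpha)\}^{-2},\qquad
\beta=\frac2\alpha\operatorname{arsinh}\frac\alpha{2g}=\int_0^1\frac{dv}{\sqrt{g^2+\alpha^2v^2/4}} .
\]
So $\beta$ decreases in $g$ and in $|\alpha|$, and is homogeneous of degree $-1$ in $(\alpha,g)$. Define the comparison point $(\at,g^\circ)$ as follows.

\begin{itemize}
\item If $|\ah|\le|\at|$, put $M=\psi_{t_+}(\at)/\psi_{t_+}(\ah)\in[1,\Psi]$ and $g^\circ=\hat g/M$. Since $|w_t|$ increases with $t$, we have $\psi_{t_i}(\at)/\psi_{t_i}(\ah)\le M$ for all $i$.
\item If $|\ah|>|\at|$, put $M=\ah/\at$ and $g^\circ=\hat g$. Here $M\le r$ by part (a), and $\psi_{t_i}(\at)\le\psi_{t_i}(\ah)$.
\end{itemize}

In both cases $\kappa_i^\circ\ge\hat\kappa_i$ for all $i$, and $\beta^\circ\le M\hat\beta$. By Lemma~\ref{lem:split}, no term $\chi_i$ is smaller at the comparison point. The likelihood there is not larger, so $\sum\hat I_i\le\sum I_i^\circ$. Applying \eqref{eq:sandwich} at both points,
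\[
\hat\beta\sum_iq_i\le\sum_i\hat I_i\le\sum_iI_i^\circ\le\beta^\circ H(\at)\le M\hat\beta\,H(\at).
\]
Now \eqref{eq:implication} gives the upper bound in the first case and the lower bound in the second. In each case the other bound is trivial.

\subsubsection{Part (c)}

For one transition, let $f=\sqrt{x\,b(-\alpha t)}$ and $h=\sqrt{y\,b(\alpha t)}$. Then $tH=(f-h)^2$ and $u=h^2-f^2$. Hats and tildes denote values at $\ah$ and $\at$. We claim that
\begin{equation}\label{eq:claim}
|\hat f-\hat h|\le|\hat u-\tilde u|^{1/2}+|\tilde f-\tilde h| .
\end{equation}
By symmetry between $f$ and $h$, assume $\ah\ge\at$. Then $\hat f\ge\tilde f$ and $\hat h\le\tilde h$. Put $p_1=\hat f-\tilde f$ and $p_2=(\min(\tilde f,\tilde h)-\hat h)^+$. We have
\[
-|\tilde f-\tilde h|\le\hat f-\hat h\le p_1+p_2+|\tilde f-\tilde h|.
\]
Since $p_2\le\tilde f$ and $p_2\le\tilde h-\hat h$,
\[
(p_1+p_2)^2\le p_1^2+2p_1\tilde f+(\tilde h-\hat h)^2\le(\hat f^2-\tilde f^2)+(\tilde h^2-\hat h^2)=|\hat u-\tilde u|.
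\]
This proves \eqref{eq:claim}.

All the $u_i$ are decreasing, so $\sum_i|\hat u_i-\tilde u_i|=|U(\ah)|$. Minkowski's inequality and \eqref{eq:claim} give
\[
\sqrt{H(\ah)}\le\sqrt{|U(\ah)|/t_-}+\sqrt{H(\at)} .
\]
By \eqref{eq:basic} and \eqref{eq:w}, $|U(\ah)|\le(t_+-t_-)H(\ah)$. Hence
\[
\sum_iq_i\le H(\ah)\le\frac{H(\at)}{(1-\sqrt{r-1})^2},
\]
and \eqref{eq:implication} completes the proof. \qed

\subsection{A Local Limit Bound}

If $S$ is a sum of independent Bernoulli variables with variance $\sigma^2>0$, then for all integers $k$,
\[
\Bigl|\sigma\Pr(S=k)-(2\pi)^{-1/2}e^{-(k-\mathbb ES)^2/(2\sigma^2)}\Bigr|\le C/\sigma
\]
with an absolute constant $C$. This is Platonov's bound; see \cite{pitman1997}. For $y\ge1$, formula \eqref{eq:P} says that $P_{xy}=(1-B)\Pr(S_1-S_2=1)$, where $S_1\sim\mathrm{Bin}(x,1-A)$ and $S_2\sim\mathrm{Bin}(y-1,1-B)$ are independent. Therefore, with absolute constants,
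\begin{equation}\label{eq:llt}
P_{xy}=\frac{1-B}\sigma\Bigl\{\frac{e^{-z^2/2}}{\sqrt{2\pi}}+O\Bigl(\frac1\sigma\Bigr)\Bigr\},\qquad
P_{xy}\le C\,\frac{1-B}\sigma,
\end{equation}
where $\sigma^2=xA(1-A)+(y-1)B(1-B)$ and $z=\{y(1-B)-x(1-A)+B\}/\sigma$. In terms of the rates,
\begin{equation}\label{eq:v}
v:=\frac{\sigma^2}{(1-B)^2}=\phi\{\mu mx+\lambda(y-1)\},\qquad
z=\frac{y-mx+\lambda\phi}{\sqrt v},\qquad \frac1\sigma=\frac{1+\lambda\phi}{\sqrt v}.
\end{equation}

\subsection{Proof for Theorem \ref{thm:sharp}}

Put $\beta=\theta/k$, and let $I(\alpha,\beta)=\sum_iI_i$ for $\mathcal D$. Each $I_i$ is homogeneous of degree one in the counts. So the log-likelihood $\ell_k$ of $\mathcal D_k$ satisfies
\[
f_k(\alpha,\theta):=\frac{\ell_k}k+2\log k
=-kI(\alpha,\theta/k)+\log\{k^2P_{11}(\tau)\}+\frac1k\sum_{i=1}^n\chi_i ,
\]
where the $\chi_i$ belong to the $n$ rescaled transitions.

Let $(\alpha,\theta)$ range over a compact subset of $\mathbb R\times(0,\infty)$. By Lemma~\ref{lem:rate} and Dini's theorem, $kI(\alpha,\theta/k)\to\theta H(\alpha)$ uniformly. Since $P_{11}=m/(1+\lambda\phi)^2$ and $\lambda\beta\to1$, we have $k^2P_{11}(\tau)\to\theta^2/\psi_\tau^2$ uniformly. For a rescaled transition with $y_i\ge1$, we have $\kappa\asymp k^{-2}$ and $J_0\asymp k$. At $(A^*,B^*)$ this gives $\sigma^2\asymp k$, $1-B^*\asymp1/k$ and $z\to0$. So $\chi_i=O(\log k)$ by \eqref{eq:chi} and \eqref{eq:llt}. Thus, locally uniformly,
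\[
f_k\to f(\alpha,\theta)=-\theta H(\alpha)+2\log\theta-2\log\psi_\tau(\alpha).
\]
For fixed $\alpha$, the unique maximizer of $f$ is $\theta=2/H(\alpha)$, and the maximum is a constant minus $2\log G_\tau(\alpha)$. Strict local minima of $G_\tau$ therefore give strict local maxima of $f$, which are limits of local maxima of $f_k$. This proves (b).

For (a), it suffices to show that the maximizers of $f_k$ stay in a compact set. Their growth rates are bounded by Theorem~\ref{thm:accuracy}(a). For bounded $\alpha$, $I(\alpha,1)$ is bounded below by some $c>0$, because $I_i=0$ only if $y_i=m_ix_i$. Concavity and monotonicity in $\beta$ give $kI(\alpha,\theta/k)\ge c\min(\theta,k)$. Also $\chi_i\le0$, and $P_{11}\le\min(1,C\beta^2)$ because $\beta\ge1/\max(\lambda,\mu)$. Hence
\[
f_k\le-c\min(\theta,k)+2\log\min(\theta,k)+C'.
\]
By continuity this also holds on the boundary $\lambda\mu=0$, where $\theta=\infty$. The maximum of $f_k$ is bounded below, so for large $k$ the maximizing $\theta$ is bounded away from $0$ and $\infty$. \qed

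\subsection{Proof for Corollary \ref{cor:sharp}}

Let $p>1$ be rational and $a=\log p$. For large $N$ with $pN$ an integer, let $\mathcal D$ consist of the two transitions $(N,pN\pm1,1)$. Take $\tau=r$. Then
\[
G_r(\alpha)=4N\sqrt p\;\frac{\psi_r(\alpha)}{\psi_1(\alpha)}\Bigl\{\cosh\frac{\alpha-a}2-1+\epsilon\Bigr\},
\]
where $\epsilon>0$ tends to zero as $N\to\infty$. So
\begin{equation}\label{eq:example}
2(\log G_r)'=\frac{\sinh((\alpha-a)/2)}{\cosh((\alpha-a)/2)-1+\epsilon}+w_r-w_1 .
\end{equation}
For $\mathcal D_k$, as $k\to\infty$, we have $\at\to a$ and $\eta\to\eta_\epsilon=(r^2-1)\sqrt p\,\epsilon/\{3\psi_1(a)\}$.

As $\epsilon\to0$, any global minimizer $\alpha_\epsilon$ of $G_r$ tends to $a$, since $\psi_r/\psi_1\ge1$. By \eqref{eq:example}, $a-\alpha_\epsilon\sim2\epsilon\{w_r(a)-w_1(a)\}$. Hence
\[
\frac{a/\alpha_\epsilon-1}{\eta_\epsilon}\to\frac{6\{w_r(a)-w_1(a)\}\psi_1(a)}{a(r^2-1)\sqrt p}.
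\]
As $a\to0$, both this limit and $\Psi$ tend to one. The first claim follows from Theorem~\ref{thm:sharp}(a).

Now let $r>2$. The right side of \eqref{eq:example} is negative at $\alpha=0$. At $\alpha=a/2$ it tends to $r-2>0$ as $a\to\infty$, uniformly in $\epsilon\le1$. Fix a large $a$. The analytic function $G_r$ then has a strict local minimum in $(0,a/2)$, and for small $\epsilon$ it has another near $a$. Apply Theorem~\ref{thm:sharp}(b), with $\epsilon$ as small as desired. \qed

\subsection{Proof for Theorem \ref{thm:modes}}

We use unit intervals and a trajectory that starts and ends at $1$, so that $\sum x_i=\sum y_i$. The likelihood is then a power of $AB$ times a function of $\kappa$. For fixed $\kappa$ we have $1/(AB)\ge(1+\sqrt\kappa)^2$, with equality only if $A=B$. It therefore suffices to produce $k$ strict local maxima along the line $\lambda=\mu$, where $A=B=\lambda/(1+\lambda)$.

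On this line, $P_{12}P_{21}\sim2\lambda^2$ as $\lambda\to0$. If $x\to\infty$ and $x\lambda\to v$, then \eqref{eq:P} and dominated convergence give
\[
\log P_{xx}\to f(v)=-2v+\log S(v),\qquad S(v)=\sum_{l\ge0}\frac{v^{2l}}{(l!)^2}.
\]
The slope $vf'(v)$ tends to $0$ as $v\to0$. Since $S(v)$ is the modified Bessel function of order zero at $2v$, the standard expansion shows that the slope tends to $-1/2$ as $v\to\infty$. In between it overshoots: $S(1)>2.279$ and $S'(1)<3.182$ give $f'(1)<-0.6$.

For integers $N$ and $R$, consider a block of data with $10^k/2$ excursions $1\to2\to1$ and, for each $j=1,\dots,k$, with $18\cdot10^{k-j}$ transitions from $NR^{k-j}$ to itself. Put $\lambda=v/N$ and let $N\to\infty$. Up to an additive constant, the log-likelihood of the block converges pointwise to
\[
\Phi(v)=10^k\log v+\sum_{j=1}^k18\cdot10^{k-j}f(R^{k-j}v).
\]
As $R\to\infty$, the slope $v\Phi'(v)$ at $v=R^{j-k-1/2}$ tends to
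\[
10^k-9\sum_{l<j}10^{k-l}=10^{k-j+1}>0,
\]
while at $v=R^{j-k}$ it tends to $10^{k-j}\{10+18f'(1)\}<0$. So for large $R$ there are $k$ disjoint closed intervals, in each of which $\Phi$ is larger at some interior point than at both ends. Fix $R$, and then fix $N$ so large that the exact log-likelihood of the block has the same property.

Repeat every transition of the block $L$ times. Join the result into one trajectory from $1$ to $1$ by adding $k+1$ transitions between the levels. For large $L$, these extra transitions do not affect the finitely many strict inequalities. Each interval then contains a local maximum, which is strict by analyticity. \qed

\subsection{Proof for Theorem \ref{thm:clt}}

In this proof $m_i$ and $\phi_i$ are evaluated at $\alpha_0$, and we work on the survival event. Condition \eqref{eq:schedule} implies $\max_{i\le n}(t_i+|\log t_i|)=o(T_n)$. Since $n\le T_n/t_-$, also $\log n=o(T_n)$. We write $\delta_i$ for any quantity bounded in absolute value by $Ce^{-cT_i}$, where $c>0$ is fixed and $C$ is almost surely finite and independent of $i$ and $n$. Such bounds are summable, and they absorb factors $e^{o(T_i)}$.

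\subsubsection{Coupling with normal errors}

We use standard facts from \cite[Chapter III]{athreya1972}. Given the past, $y_i$ is a sum of $x_i$ independent copies of a variable with mean $m_i$, variance $s_0\phi_im_i$ and third moment at most $e^{Ct_i}$. The martingale $e^{-\alpha_0t}X(t)$ has a limit $\mathcal W$ that is positive on survival, and its mean squared distance from the limit is $O(e^{-\alpha_0t})$. By the Borel--Cantelli lemma,
\begin{equation}\label{eq:growth}
x_i=\mathcal We^{\alpha_0T_{i-1}}(1+\delta_i),\qquad y_i=m_ix_i(1+\delta_i).
\end{equation}

Let $\varepsilon_i=(y_i-m_ix_i)/\sqrt{s_0\phi_im_ix_i}$. Under the unconditioned law, randomized conditional quantile transforms of the $y_i$ give standard normal variables $\xi_i$, each independent of the past. We apply the mean central limit theorem \cite{goldstein2010}: the Wasserstein distance between a standardized sum of $x$ independent copies and the normal law is at most $x^{-1/2}$ times the standardized absolute third moment. This gives
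\[
\mathbb E\bigl(|\varepsilon_i-\xi_i|\bigm|\text{past}\bigr)\le e^{o(T_i)}x_i^{-1/2}\qquad\text{when }x_i\ge1.
\]
A nonnegative adapted series converges almost surely wherever the series of its conditional means does. Hence $\varepsilon_i=\xi_i+\delta_i$. Also $\xi_i^2=O(\log(i+1))$ almost surely.

\subsubsection{The growth rate}

Put $c_i=t_i\sqrt{m_ix_i/(s_0\phi_i)}$ and $V_n=\sum_{i\le n}c_i^2$. Then $U(\alpha_0)=s_0\sum c_i\varepsilon_i$, and both $V_n$ and $\Ex$ equal $e^{(\alpha_0+o(1))T_n}$. By \eqref{eq:slope}, $|\at-\alpha_0|\le e^{-(\alpha_0/2-o(1))T_n}$.

For $\alpha=\alpha_0+\Delta$ with $t_+|\Delta|\le1$,
\begin{equation}\label{eq:resid}
\varepsilon_i(\alpha):=\frac{y_i-e^{\alpha t_i}x_i}{\sqrt{s_0\phi_im_ix_i}}
=\varepsilon_i-c_i\Delta\{1+O(t_i\Delta)\},
\end{equation}
and $H_i(\alpha)\le C\varepsilon_i(\alpha)^2$. So $H(\at)\le e^{o(T_n)}$. Since $r$ and $\Psi$ are also $e^{o(T_n)}$, Theorem~\ref{thm:accuracy}(b) gives the stated bound on $|\ah-\at|$.

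At $\alpha_0$ we have
\[
-u_i'=\frac{t_i}{\phi_i}\Bigl\{\frac{t_i+w_i}2\,y_i+\frac{t_i-w_i}2\,m_ix_i\Bigr\},\qquad |w_i|<t_i,
\]
and the same formula holds at other values of $\alpha$. By \eqref{eq:growth}, $-U'(\alpha)=s_0V_n(1+o(1))$ whenever $t_+|\alpha-\alpha_0|\to0$. Also $c_i=\sqrt{\mathcal W}\,\bar c_i(1+\delta_i)$ with deterministic $\bar c_i$. Therefore
\begin{equation}\label{eq:Z}
\sqrt{V_n}\,(\ah-\alpha_0)=Z_n+o_p(1),\qquad
Z_n=\frac{\sum_{i\le n}\bar c_i\xi_i}{(\sum_{i\le n}\bar c_i^2)^{1/2}},
\end{equation}
and the same holds for $\at$.

\subsubsection{The turnover}

By \eqref{eq:Z}, we may restrict attention to the event that $\sqrt{V_n}|\alpha-\alpha_0|\le L$ for both $\alpha=\ah$ and $\alpha=\at$, with $L$ fixed and large. For these two values, $t_i\Delta=\delta_i$ for $i\le n$. So \eqref{eq:resid} becomes $\varepsilon_i(\alpha)=\xi_i-c_i\Delta+\delta_i$, and $4H_i(\alpha)=s_0\varepsilon_i(\alpha)^2(1+\delta_i)$. Both $\Delta\sum c_i\xi_i$ and $\Delta^2V_n$ are $O_p(1)$. With $\bar s=s_0n^{-1}\sum\varepsilon_i(\ah)^2$, it follows that
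\begin{equation}\label{eq:sbar}
\bar s=\frac{s_0}n\sum_{i\le n}\xi_i^2+O_p(1/n)=\frac4nH(\at)+O_p(1/n).
\end{equation}

The estimator $\hat s$ maximizes $\ell(\ah,s)$ over $s\ge\ah$. Define $\rho_i(s)$ by
\[
\log P_{x_iy_i}(t_i)=-\frac12\log(2\pi s\phi_im_ix_i)-\frac{s_0\,\varepsilon_i(\ah)^2}{2s}+\rho_i(s).
\]
Then, with $C_n$ not depending on $s$,
\begin{equation}\label{eq:profile}
\ell(\ah,s)=C_n-\frac n2\Bigl(\log s+\frac{\bar s}s\Bigr)+\sum_{i\le n}\rho_i(s).
\end{equation}

In \eqref{eq:v} we have $v_i=s\phi_im_ix_i(1+\delta_i)$, uniformly in $s\ge\ah$. Apply the second bound in \eqref{eq:llt} to all but finitely many terms, and $P\le1$ to the rest. For each fixed $S$ this gives
\[
\sup_{s\ge S}\ell(\ah,s)\le C_n-\frac n2(\log S-C')+O(1),
\]
where $C'$ is absolute. Fix $S>s_0$ with $\log S>C'+\log s_0+2$.

For $s\in[\ah,S]$, formula \eqref{eq:v} gives $1/\sigma_i=\delta_i$ and $z_i^2=s_0\varepsilon_i(\ah)^2/s+\delta_i=O(\log(i+1))$. Hence $e^{z_i^2/2}/\sigma_i=\delta_i$. By \eqref{eq:llt}, $\rho_i(s)=\delta_i$ uniformly on $[\ah,S]$ for all $i$ beyond an almost surely finite index. Each of the earlier $\rho_i$ is bounded above on this interval. Moreover, every fixed $\rho_i$ is continuous in $(\ah,s)$ at $(\alpha_0,s_0)$, which is an interior parameter point because $s_0>\alpha_0$.

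Comparing with the value of \eqref{eq:profile} at $s=\bar s$ shows first that $\hat s\le S$ with probability tending to one, and then that $\hat s\to s_0$ in probability. By dominated convergence, $\sum_i\{\rho_i(\hat s)-\rho_i(\bar s)\}=o_p(1)$. The function $\log s+\bar s/s$ has a nondegenerate minimum at $\bar s$, so \eqref{eq:profile} yields $n(\hat s-\bar s)^2=o_p(1)$. Together with \eqref{eq:sbar}, this proves the expansion of $\hat s$.

\subsubsection{The joint limit}

Under the unconditioned law, $Z_n$ is standard normal and $\sum\xi_i^2-Z_n^2$ is an independent $\chi^2_{n-1}$ variable. So the pair
\[
\Bigl(Z_n,\ (2n)^{-1/2}\sum_{i\le n}(\xi_i^2-1)\Bigr)
\]
converges to two independent standard normal variables. For fixed $k$, deleting $\xi_1,\dots,\xi_k$ changes this pair by $o_p(1)$ and makes it independent of the event $\{X(T_k)>0\}$. These events decrease to the survival event, so the same limit holds conditionally on survival. The theorem now follows from \eqref{eq:Z}, \eqref{eq:sbar} and $-U'(\ah)/\hat s=V_n(1+o_p(1))$. \qed

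\end{document}
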